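\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}

\title{Tight bounds for robust quantum minimum finding\\
with classical pivots and an adaptive comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of quantum queries needed to approximate the minimum of $N$ numbers when comparisons between numbers within distance $1$ may be answered arbitrarily. Quek, Canonne and Rebentrost showed that $\tO(\sqrt{N(1+\Delta)})$ queries suffice, even against an adaptive comparator, if each number is that close to at most $2\Delta$ others. Their queries compare a classical pivot with a superposition of indices. We prove that their bound is optimal for such queries when the comparator sees each pivot before deciding its comparisons. The lower bound holds for every additive error, and the comparator never contradicts itself. Adaptivity can therefore remove the entire quantum speedup, although it costs a classical algorithm only a constant factor.

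In the same model we determine the complexity, up to logarithmic factors, for a general family of density conditions. For example, if only elements whose ranks are within a factor $\Gamma$ can be confused, the complexity is $\tT(\min\{N^{1/2}\Gamma^{3/4},N^{2/3}\Gamma^{1/3}\})$. A new algorithm attains this bound. Finally, we show that hypothesis selection among $N$ distributions requires $\Omega(N)$ quantum queries at constant accuracy if the hypotheses are accessed only through Scheff\'e sets $\mathcal S_{ij}$ with a classical first index. This last result involves no adaptive adversary.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A comparator of limited resolution orders two numbers correctly if they are far apart and promises nothing otherwise. Its answers on close pairs may be fixed in advance, or they may be chosen adaptively by an adversary who watches the algorithm. For classical randomized algorithms the distinction hardly matters. In both cases $\Theta(N)$ comparisons are necessary and sufficient to get within twice the resolution of the minimum, with constant probability \cite{AFJOS}.

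Quek, Canonne and Rebentrost \cite{QCR} introduced the quantum version of the problem. Their algorithm \textsc{RobustQMF} chooses pivots classically and compares each of them with the list in superposition. It tolerates an adaptive adversary and makes $\tO(\sqrt{N(1+\Delta)})$ queries, where $\Delta$ measures how crowded the list is. Noiseless minimum finding takes only $O(\sqrt N)$ queries \cite{DH}, so one would like to know whether the factor $\sqrt\Delta$ is needed.

It is not needed if every pair has a winner that is fixed in advance. The answers then form a tournament, and the later algorithm of Mande, Paraashar and Saurabh \cite{MPS} for finding a king solves the problem with $\tO(\sqrt N)$ queries. That algorithm also uses classical pivots. Together with the classical picture, this suggests that the dependence on $\Delta$ could be removed altogether. We show that for classical pivots and an adaptive adversary it cannot, and we determine how the cost depends on the density of the list.

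\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, assume $N\ge2$, and take logarithms to base $2$. The symbols $\tO$ and $\tT$ suppress factors polylogarithmic in $N$ and in the inverse failure probability. An element of the list $x_1,\dots,x_N\in\mathbb R$ is identified with its index. Its \emph{rank} is its position in increasing order, with ties broken by index. Elements $i$ and $j$ are \emph{close} if $|x_i-x_j|\le1$. An element $y$ is a \emph{$t$-approximation} if $x_y\le\min_i x_i+t$. We count queries only.

\subsection{Problem statement and results}

\begin{problem}[Robust minimum finding with classical pivots]\label{prob}
Given $t\ge2$, output a $t$-approximation with probability at least $2/3$. Each query names a classical pivot and compares it with a superposition of elements. The adversary decides the comparisons between a pivot and the elements close to it when that pivot is first named. An outcome, once decided, never changes.
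\end{problem}

Section~\ref{sec:model} gives the formal model. The density condition of \cite{QCR} is the following.

\begin{assm}\label{assm}
Every element is close to at most $2\Delta$ others, where $0\le\Delta\le N$.
\end{assm}

\begin{theorem}\label{thm:delta}
For every $t\ge2$, Problem~\ref{prob} under Assumption~\ref{assm} requires $\Omega(\sqrt{N(1+\Delta)})$ queries. If each query may instead use a superposition of $w$ classically named pivots, the query complexity is
\[
\tT\Big(\sqrt N+\min\big\{\sqrt{N(1+\Delta)},\,N/w\big\}\Big).
\]
\end{theorem}

For $\Delta\ge\log N$, the first bound matches \cite[Theorem 6]{QCR} up to a constant factor. For $\Delta=\Omega(N)$ it rules out any asymptotic quantum speedup. The second bound describes the role of classical pivots. The lower bound survives superpositions of up to $\sqrt{N/(1+\Delta)}$ named pivots, and it drops to $\sqrt N$ when $w\ge\sqrt N$.

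Assumption~\ref{assm} charges the same for a crowd far from the minimum as for a crowd near it. To distinguish the two, we let the permitted crowding depend on the rank.

\begin{defn}[Profile]\label{def:profile}
A \emph{profile} is a nondecreasing function $g:[1,\infty)\to[1,N]$ such that $g(r)\ge\min\{r,N\}$ and $g(r)/r$ is nonincreasing. A list \emph{has profile $g$} if, for each $r\in[N]$, the element $y$ of rank $r$ satisfies $|\{j:x_j\le x_y+1\}|\le g(r)$. We define $u\ge1$ and $W$ by
\[
g(g(u))=u^2g(u),\qquad W=g(u).
\]
\end{defn}

Lemma~\ref{lem:profile} shows that $u$ exists and is unique. Our main result is that the single number $W$ determines the complexity.

\begin{theorem}\label{thm:main}
For every profile $g$ and every $t\ge2$, the query complexity of Problem~\ref{prob} on lists promised to have profile $g$ is $\Omega(\sqrt{NW})$ and $\tO(\sqrt{NW})$.
\end{theorem}

Assumption~\ref{assm} corresponds to $W=\Theta(1+\Delta)$. Another natural case is $g(r)=\min\{N,\Gamma r\}$ with $1\le\Gamma\le N$, where the comparator can confuse only ranks within a factor $\Gamma$. The complexity is then
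\begin{equation}\label{eq:gamma}
\tT\big(\min\{N^{1/2}\Gamma^{3/4},\;N^{2/3}\Gamma^{1/3}\}\big).
\end{equation}
Already for $\Gamma=2$ such a list may have $\Delta=\Omega(N)$. The bound of \cite{QCR} is then linear, while ours is $\tO(\sqrt N)$.

The application in \cite{QCR} is hypothesis selection. One must choose, among distributions $p_1,\dots,p_N$, one that is nearly closest to an unknown distribution $q$. The hypotheses are accessed through the Scheff\'e sets $\mathcal S_{ij}=\{z:p_i(z)>p_j(z)\}$ and their masses, with $i$ classical and $j$ in superposition. The $\tO(\sqrt{N(1+\Delta)})$ bound obtained there is also optimal.

\begin{theorem}\label{thm:hs}
Let $\Delta\in[N]$, $K\ge1$ and $0<\varepsilon\le4^{-\lceil N/\Delta\rceil}$. Suppose that the hypotheses are accessible only as just described, and that for each hypothesis fewer than $\Delta$ others have a distance to $q$ within a factor $3$ of its own. Finding $\hat p$ among the hypotheses with
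\[
\|\hat p-q\|_1\le K\min_i\|p_i-q\|_1+\varepsilon
\]
with probability $2/3$ requires $\Omega(\sqrt{N\Delta})$ queries, however many samples of $q$ are available. Without a density assumption, $\Omega(N)$ queries are required for $\varepsilon=1/4$.
\end{theorem}

\subsection{Related work}

Classical selection with imprecise comparisons was studied by Ajtai, Feldman, Hassidim and Nelson \cite{AFHN}. Acharya et al.\ \cite{AFJOS} gave a linear-query $2$-approximation against adaptive adversaries and applied it to the Scheff\'e test. They also record an example due to Nelson, in which an adaptive adversary slows down quick-select by making each pivot lose \cite[Example 12]{AFJOS}. Our adversary starts from that idea. Our algorithm uses their quick-select as a subroutine. It ends as \textsc{RobustQMF} does, by listing a small set of candidates and selecting among them classically.

On the quantum side, we know of no previous lower bound for this problem beyond the $\Omega(\sqrt N)$ inherited from search \cite{BBBV,MPS}. When the input is a coherent estimator of each value, no density assumption is needed \cite{GJW,Bae}. Both of these papers contrast this with the assumption in \cite{QCR}. Incoherent faults in the oracle can destroy the speedup for search \cite{RS,Ros}, whereas every query in our model is an exact unitary.

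We also use the fact that finding many hidden items is hard. Strong forms of this are due to Klauck, \v Spalek and de Wolf \cite{KSW} and to Hamoudi and Magniez \cite{HM}. We need only a version in expectation, which we prove in the style of the recording method \cite{Zha,HM}.

\subsection{Organization}

Section~\ref{sec:model} defines the model and collects facts about profiles. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the matching algorithm and derives Theorems~\ref{thm:delta} and~\ref{thm:main}. Section~\ref{sec:hs} treats hypothesis selection.

\section{Minimum finding with classical pivots}\label{sec:model}

We describe a comparator by the set of elements that it declares smaller than each pivot.

\begin{defn}[Rows and queries]
A \emph{legal row} for $i$ is a set $M(i)\subseteq[N]\setminus\{i\}$ with
\begin{equation}\label{eq:legal}
\{j:x_j<x_i-1\}\subseteq M(i)\subseteq\{j:x_j\le x_i+1\}.
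\end{equation}
We say that $i$ \emph{marks} the elements of $M(i)$. In a query of \emph{width} $w$, the algorithm classically names a set $I$ of at most $w$ pivots and receives one use of the unitary
\[
\ket{i,j,b}\mapsto\ket{i,j,b\oplus[j\in M(i)]},\qquad i\in I,\ j\in[N],\ b\in\{0,1\}.
\]
The width is $1$ unless stated otherwise.
\end{defn}

The named pivots may depend on earlier measurements. The algorithm may keep an arbitrary quantum state between queries, also when the pivot changes.

\begin{defn}[Comparators]
A \emph{comparator} chooses a legal row $M(i)$ when $i$ is first named, knowing the list and the history so far, and never changes it. It is \emph{consistent} if, of any two distinct named elements, exactly one marks the other. It is \emph{static} if it chooses all rows in advance.
\end{defn}

Problem~\ref{prob} concerns consistent comparators. They formalize the adaptive adversary of \cite[Definition 3]{QCR}, who may postpone a decision but may not revise it. The adversary sees the pivot before answering, just as a classical adversary sees the pair. If the pivot register were unrestricted, one query would force every decision and adaptivity would have no effect. This is the case $w=N$ of Theorem~\ref{thm:delta}.

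A static comparator need not be consistent. For instance, it may favor its second argument on close pairs. We prove our lower bound separately for consistent and for static comparators. Our algorithm works against every comparator.

\begin{lemma}[Properties of profiles]\label{lem:profile}
For every profile $g$, the number $u$ exists and is unique. Moreover:
\begin{enumerate}
\item[(a)] $g(\lambda r)\le\lambda g(r)$ for all $\lambda,r\ge1$.
\item[(b)] $u^2W\le N$ and $u^3\le W$.
\item[(c)] $g(r)\ge rW/u$ for $1\le r\le u$, and $g(r)\ge u^2r$ for $1\le r\le W$.
\item[(d)] $g(r)\ge W$ and $g(g(r))\le r^2W$ for $r\ge u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) restates that $g(r)/r$ is nonincreasing. Together with monotonicity, it implies that $g$ is continuous. The function $g(g(r))/g(r)$ is therefore continuous, nonincreasing and at least $1$, so it equals $r^2$ at exactly one point $r\ge1$.

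We have $u^2W=g(W)\le N$. In particular $u\le N$, so $W\ge u$ and $u^2=g(W)/W\le g(u)/u=W/u$. This gives (b). For (c), compare $g(r)/r$ with its values at $u$ and at $W$. For (d), use monotonicity, and apply (a) twice to get $g(g(r))\le(r/u)g(g(u))=ruW\le r^2W$.
\end{proof}

\paragraph{Additive profiles.}
Let $g_\Delta(r)=\min\{N,r+\Delta\}$. Then $g_\Delta(g_\Delta(r))\le2g_\Delta(r)$, so $u\le\sqrt2$ and $W=\Theta(\min\{N,1+\Delta\})$. In a list with profile $g_\Delta$, close elements differ in rank by at most $\Delta$, so Assumption~\ref{assm} holds. Conversely, Assumption~\ref{assm} implies profile $g_{2\Delta}$.

\paragraph{Multiplicative profiles.}
Let $g(r)=\min\{N,\Gamma r\}$ with $1\le\Gamma\le N$. If $\Gamma^{5/2}\le N$, substitution shows that $u=\Gamma^{1/2}$ and $W=\Gamma^{3/2}$. Otherwise $u=(N/\Gamma)^{1/3}$ and $W=N^{1/3}\Gamma^{2/3}$. Thus Theorem~\ref{thm:main} gives \eqref{eq:gamma}.

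\section{The lower bound}\label{sec:lower}

The adversary hides the minimum in a crowd of about $W$ elements that all the usual pivots mark. The minimum then stands out only when it is itself named as a pivot. Finding one member of the crowd costs about $\sqrt{N/W}$ queries, so trying a constant fraction of the crowd costs $\sqrt{NW}$.

For Assumption~\ref{assm} this is essentially the whole argument. A general profile adds a difficulty. The first $u$ or so elements above the minimum may not be close to so large a crowd, and any of them would be a useful pivot. We hide these elements in a second crowd of size about $u^2W$. Finding one of them then takes about $uW$ attempts at a cost of $\sqrt{N/(u^2W)}$ each, which is again $\sqrt{NW}$ in total.

\subsection{Finding many hidden positions}

\begin{lemma}[Expected number of hidden positions found]\label{lem:search}
Fix disjoint blocks of $\ell$ positions in $[N]$. Let $H$ contain one uniformly random position from each block, chosen independently. Suppose that a quantum algorithm makes $Q$ membership queries to $H$ and outputs a set $I$ with $|I|\le J$. Then
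\[
\E|I\cap H|\le\frac{4Q}{\sqrt\ell}+\frac{2J}{\ell}.
\]
\end{lemma}

\begin{proof}
Defer all measurements. Purify the input by giving each block $A$ a register $\mathbb C^A$, which holds its hidden position and starts in the uniform superposition $\ket{\pi_A}$. Let $R_A=1-\proj{\pi_A}$ and $R=\sum_AR_A$. The expectation of $R$ is initially $0$, and only queries can change it.

Write the answer qubit in the Hadamard basis. A query is then block diagonal with respect to the query registers. On each diagonal block it acts as the identity, or as $V=1-2\proj z$ on the register of the block $A$ containing the queried position $z$. We have
\[
\|VRV-R\|=\big\|V\proj{\pi_A}V-\proj{\pi_A}\big\|
\le\big\|V\ket{\pi_A}-\ket{\pi_A}\big\|=2/\sqrt\ell .
\]
Hence the final state $\psi$ satisfies $\sum_A\|R_A\psi\|^2\le2Q/\sqrt\ell$.

Let $\psi_I$ be the component of $\psi$ with output $I$. Let $\Pi_{A,I}$ project the register of $A$ onto the positions in $I$. Since $\|\Pi_{A,I}(1-R_A)\|^2=|I\cap A|/\ell$,
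\[
\|\Pi_{A,I}\psi_I\|^2\le2\|R_A\psi_I\|^2+\frac{2|I\cap A|}{\ell}\|\psi_I\|^2 .
\]
Summing over $A$ and $I$ proves the claim.
\end{proof}

\subsection{The hard lists}

Fix $t\ge0$ and a profile $g$ with $W\ge64$. Set
\[
k=\lfloor u\rfloor,\qquad
\gamma=\Big\lfloor\frac W{4u}\Big\rfloor,\qquad
\rho=\Big\lfloor\frac{u^2\gamma}2\Big\rfloor .
\]
Lemma~\ref{lem:profile}(b) gives $W/u\ge16$ and $W/u^2\ge4$, so $\gamma\ge4$ and $\rho\ge2$. Each floor loses at most a factor $2$, and therefore
\begin{equation}\label{eq:sizes}
\frac W{16}\le k\gamma\le\frac W4,\qquad
k+k\gamma\le\frac W2,\qquad
\frac\rho k\ge\frac W{32},\qquad
k\rho\le\frac N8 .
\end{equation}
In $[N]$, fix $k\gamma$ blocks of the first kind and $k\rho$ blocks of the second kind, all disjoint, with respective lengths
\[
\ell_B=\Big\lfloor\frac N{2k\gamma}\Big\rfloor\ge\frac N{4k\gamma},\qquad
\ell_C=\Big\lfloor\frac N{2k\rho}\Big\rfloor\ge\frac N{4k\rho}.
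\]
Assign each color $c\in[k]$ to $\gamma$ blocks of the first kind and $\rho$ blocks of the second. The list is drawn in two steps.

\begin{enumerate}
\item Choose a uniformly random hidden position in every block, independently. Let $B_c$ and $C_c$ be the sets of hidden positions of color $c$ in blocks of the first and second kind. Put $B=\bigcup_cB_c$ and $C=\bigcup_cC_c$. Positions outside $B\cup C$ are \emph{fillers}.
\item Independently and uniformly, choose $s\in B$ and $a_c\in C_c$ for each $c$. These $k+1$ elements are \emph{special}. All others are \emph{ordinary}.
\end{enumerate}
With $\eta=1/(2k+1)$, assign distinct values as follows.
\[
\begin{array}{l|l}
\text{element}&\text{value}\\\hline
s&-t-1\\
a_c&2c\eta\\
\text{ordinary element of }B_c&\text{in }\big(1+(2c-1)\eta,\ 1+2c\eta\big)\\
\text{ordinary element of }C_c&\text{in }\big(2+2c\eta,\ 2+(2c+1)\eta\big)\\
\text{filler }j&2j+3
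\end{array}
\]
The three middle lines lie in $(0,1)$, $(1,2)$ and $(2,3)$ respectively. The only $t$-approximation is $s$. Neither $s$ nor any filler is close to another element. For ordinary $y\in B_c$ and ordinary $z\in C_{c'}$, the table gives
\begin{equation}\label{eq:key}
x_{a_{c'}}<x_y-1\iff c'<c\iff x_z\le x_y+1 .
\end{equation}
So $y$ is obliged to mark $a_{c'}$ exactly when it is allowed to mark the rest of $C_{c'}$. This lets $a_{c'}$ pass for an ordinary member of $C_{c'}$.

\begin{lemma}[Density of the hard lists]\label{lem:density}
Every list constructed above has profile $g$.
\end{lemma}

\begin{proof}
Let $y$ have rank $r$, and let $n=|\{j:x_j\le x_y+1\}|$. We show that $n\le g(r)$, using \eqref{eq:sizes}, \eqref{eq:key} and Lemma~\ref{lem:profile}(c,d).

If $y$ is $s$ or a filler, then $n=r$.

If $y=a_c$, then $r=c+1$. Since $1+k\le2u\le W/(2u)$ and $c\le u$,
\[
n\le1+k+c\gamma\le cW/u\le g(c)\le g(r).
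\]

If $y\in B_c$ is ordinary, then $k+(c-1)\gamma+1\le r\le k+k\gamma$. In particular $u\le r\le W$. Hence
\[
n\le k+k\gamma+(c-1)\rho\le W/2+u^2r/2\le g(r).
\]

If $y\in C$ is ordinary, then $r>k+k\gamma$, so $r\ge u$. As $k\gamma\le W$,
\[
n=k\gamma+k\rho\le W/2+u^2k\gamma/2\le g(r)/2+g(k\gamma)/2\le g(r).\qedhere
\]
\end{proof}

\subsection{The adversary}

Define the sets
\[
M_0(i)=
\begin{cases}
(B\cup C_1\cup\dots\cup C_{c-1})\setminus\{i\}&\text{if }i\in B_c,\\
(B\cup C)\setminus\{i\}&\text{if }i\in C,\\
B\cup C\cup\{\text{fillers }j<i\}&\text{if $i$ is a filler}.
\end{cases}
\]
They depend on the hidden positions, but not on which of these are special.

\begin{lemma}[Legality of the rows]\label{lem:legal}
For every ordinary $i$, the set $M_0(i)$ is a legal row.
\end{lemma}

\begin{proof}
By \eqref{eq:key}, an ordinary $i\in B_c$ is obliged to mark only $s,a_1,\dots,a_{c-1}$, and these lie in $M_0(i)$. It is forbidden to mark only the fillers and the ordinary elements of $C_c,\dots,C_k$, and these lie outside $M_0(i)$. An ordinary $i\in C$ marks precisely the other elements of value at most $x_i+1$. A filler marks precisely the elements smaller than itself.
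\end{proof}

Let $M_1(i)=M_0(i)$ for ordinary $i$, and $M_1(i)=\{j:x_j<x_i\}$ for special $i$. Our \emph{static comparator} uses the rows $M_1$.

Our \emph{consistent comparator} lets each pair be decided by whichever of its members is named first, breaking ties within a query by index. If that member is $i$ and the other is $j$, it sets
\[
j\in M(i)\iff j\in M_1(i),\qquad i\in M(j)\iff j\notin M_1(i).
\]
This determines all of $M(i)$ at the moment $i$ is first named. The rows are legal because $M_1$ is correct on every pair that is not close.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $g$ be a profile and $t\ge0$. For every algorithm making at most $T$ queries of width $w$, there are a list of distinct values with profile $g$ and a consistent comparator for which the algorithm outputs a $t$-approximation with probability at most
\begin{equation}\label{eq:lower}
\frac{310\,T}{\sqrt{NW}}+\frac{16u\,(wT+1)}N .
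\end{equation}
The same holds with a static comparator in place of a consistent one. For $w=1$, the bound is at most $326(T+1)/\sqrt{NW}$.
\end{theorem}

\begin{proof}
It suffices to bound the average success probability over a distribution of instances. Suppose first that $W\ge64$. Use the random list above and either of the two comparators. Let $I$ consist of all named pivots together with the output, so that $|I|\le J:=wT+1$. The algorithm succeeds only if $I$ contains a special element.

Define the \emph{blind experiment} by running the same comparator rule with $M_0$ in place of $M_1$. Its rows need not be legal. Fix the hidden positions and the special elements, and regard the output as a final named set. The probability of naming sets $I_1,\dots,I_\tau$ depends only on the unitaries returned for $I_1,\dots,I_{\tau-1}$. If those $\tau-1$ sets contain no special element, the unitaries are the same in the real and blind experiments. Summing over the first time that a special element is named shows that $I$ contains a special element with the same probability in both experiments.

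In the blind experiment, the special elements are independent of $I$ given the hidden positions. With expectations taken in that experiment, we obtain
\begin{equation}\label{eq:blind}
\Pr[\text{success}]\le\frac{\E|I\cap B|}{k\gamma}+\frac{\E|I\cap C|}{\rho}.
\end{equation}

A blind answer on $(i,j)$ is determined by $i$, $j$, the classical history of named pivots, and whether each of $i,j$ is a hidden position. A simulator that draws $C$ itself can thus implement a blind query with four membership queries to $B$: two to compute these bits and two to erase them. The same is true with $B$ and $C$ exchanged. Lemma~\ref{lem:search} with $Q=4T$ gives
\[
\E|I\cap B|\le32T\sqrt{\frac{k\gamma}N}+\frac{8Jk\gamma}N,\qquad
\E|I\cap C|\le32T\sqrt{\frac{k\rho}N}+\frac{8Jk\rho}N .
\]
Substituting in \eqref{eq:blind} and using \eqref{eq:sizes},
\[
\Pr[\text{success}]
\le\frac{32T}{\sqrt N}\Big(\frac1{\sqrt{k\gamma}}+\sqrt{\frac k\rho}\Big)+\frac{8J(1+k)}N
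\le\frac{32(4+\sqrt{32})\,T}{\sqrt{NW}}+\frac{16uJ}N .
\]
This proves \eqref{eq:lower} for $W\ge64$.

If $W<64$, choose $s\in[N]$ uniformly, and set $x_s=-t-1$ and $x_j=2j+3$ for $j\ne s$. No two elements are close, so the list has every profile and all answers are forced. Four membership queries to $\{s\}$ simulate one query. Lemma~\ref{lem:search} with one block and $J=1$ gives
\begin{equation}\label{eq:plain}
\Pr[\text{success}]\le16T/\sqrt N+2/N,
\end{equation}
which is at most \eqref{eq:lower}.

Finally, $u/N\le1/\sqrt{NW}$ by Lemma~\ref{lem:profile}(b). This gives the statement for $w=1$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

A pivot of rank $r$ marks at most $g(r)$ elements, which can be listed with about $\sqrt{Ng(r)}$ queries. To obtain such a pivot, we sample the list at rate $1/r$ and look for the minimum of the sample. We narrow down the sample using pivots of rank just above $g(r)$. These are large enough that they must mark the minimum of the sample, and small enough that they mark only about $g(g(r))/r$ of its elements. Listing those elements costs about $\sqrt{Ng(g(r))}/r$ queries. The two costs agree at $r=u$.

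It remains to deal with the fact that we cannot tell which of the listed elements is the minimum of the sample. Our subroutines avoid having to identify it.

\subsection{Subroutines}

Each subroutine has a failure probability $\beta$, which we fix later. For a set $F$ of named pivots, write $M(F)=\bigcap_{i\in F}M(i)$, with $M(\emptyset)=[N]$. A membership query to $M(F)$ costs $2|F|$ queries of width $1$.

\begin{lemma}[Listing marked elements, from \cite{BBHT}]\label{lem:collect}
Given a set $S$, a membership oracle for $Z\subseteq S$ and a number $b\ge1$, a procedure \textsc{Collect}$(S,Z,b)$ makes $O(\sqrt{|S|b}\log(1/\beta))$ membership queries and returns at most $\lceil b\rceil$ elements of $Z$. With probability at least $1-\beta$, it returns $\min\{|Z|,\lceil b\rceil\}$ elements. For $b=1$, the returned element, if there is one, is uniform in $Z$.
\end{lemma}

\begin{proof}
The search algorithm of \cite{BBHT} finds a uniformly random one of $n\ge1$ marked elements with $O(\sqrt{|S|/n})$ expected queries. Unmark each element when it is found. The required number of elements is then reached after $O(\sqrt{|S|b})$ expected queries. Stop at twice this bound, repeat $\lceil\log(1/\beta)\rceil$ times, and keep the first largest result.
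\end{proof}

For named elements with indices $i<j$, say that $j$ \emph{beats} $i$ if $j\in M(i)$, and that $i$ beats $j$ otherwise. By \eqref{eq:legal}, the winner's value exceeds the loser's by at most $1$. The next procedure is the quick-select of \cite{AFJOS}, run after the adversary has been made to fix the relevant rows.

\begin{lemma}[Selection in a known set]\label{lem:select}
For nonempty $P\subseteq[N]$, a procedure \textsc{Select}$(P)$ makes $\tO(|P|)$ queries and returns $y\in P$ and $D\subseteq P$ with $|D|\le\lceil\log(N/\beta)\rceil$. With probability at least $1-\beta$, every element of $P$ equals or is beaten by a member of $D$, and $x_y\le\min_{i\in P}x_i+2$.
\end{lemma}

\begin{proof}
Name every element of $P$, which fixes a tournament on $P$. Start with $R=P$. In each round, choose $d\in R$ uniformly, add it to $D$, and keep in $R$ only the elements that beat $d$. Stop when $R$ is empty or after $\lceil\log(N/\beta)\rceil$ rounds. Let $y$ be the last element chosen.

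A round leaves $(|R|-1)/2$ elements in expectation, so $R$ ends up empty with probability at least $1-\beta$. In that case every element of $P$ was removed by some $d\in D$ that equals or beats it. The element $d$ that removed the minimum of $P$ is within $1$ of that minimum, and $y$ equals or beats $d$.
\end{proof}

The third subroutine finds a few pivots that together mark almost as few elements as the best pivot in a given set.

\begin{lemma}[Building a filter]\label{lem:filter}
For nonempty $P\subseteq[N]$, a procedure \textsc{Filter}$(P)$ makes $\tO(|P|+\sqrt N)$ queries and returns $F\subseteq P$ with $|F|\le\log N+1$. With probability at least $1-\beta$,
\[
|M(F)|\le4\min_{a\in P}|M(a)| .
\]
\end{lemma}

\begin{proof}
Name every element of $P$ and set $F=\emptyset$. Repeat the following $\lfloor\log N\rfloor+1$ times. Use \textsc{Collect} to draw $O(\log(N/\beta))$ independent uniform elements of $M(F)$, stopping if a draw returns nothing. Compare them with every member of $P$. Add to $F$ a member that marks the fewest of them. The query bound is immediate.

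Run the draws with total failure probability at most $\beta/2$, and suppose that none fails. An early stop then means that $M(F)$ is empty. The rows of $P$ were fixed before any draw. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ the fraction of $M(F)$ marked by each member of $P$ is estimated to within $1/8$ in every round.

Suppose that a round starts with $|M(F)|>4|M(a)|$ for some $a\in P$. Then $a$ marks less than a quarter of $M(F)$, so the chosen pivot marks at most half of it. If this happened in every round, $M(F)$ would end up empty. Otherwise the desired inequality holds at some point, and it persists because $M(F)$ only shrinks.
\end{proof}

\subsection{The algorithm and its guarantees}

Let $L=16\lceil\log N\rceil$. If $Lu\ge N$, then $N\le L^{3/2}$ because $u\le N^{1/3}$, and we simply run \textsc{Select}$([N])$. Otherwise define
\[
r_0=u,\qquad r_{h+1}=L\,g(Lr_h),\qquad b_h=\frac{4L\,g(Lr_{h+1})}{r_h},
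\]
and let $m$ be the least index with $Lr_m\ge N$. For $h<m$ we have $r_{h+1}\ge L^2r_h$ and $b_h\ge1$. In particular $1\le m\le\lceil\log N\rceil$.

\begin{algorithm}[H]
\caption{One trial of \textsc{ProfileQMF}$(g)$}\label{alg}
\begin{algorithmic}
\State \textbf{Stage I: Finding a set that contains an element of rank at most $Lu$}
\State $F_m\gets\emptyset$.
\For{$h=m-1,\dots,0$}
  \State Put each element of $[N]$ in $S_h$ independently with probability $1/r_h$.
  \State If $|S_h|>LN/r_h$, give up.
  \State $P_h\gets\textsc{Collect}\big(S_h,\,S_h\cap M(F_{h+1}),\,b_h\big)$. If $P_h=\emptyset$, give up.
  \State $F_h\gets\textsc{Filter}(P_h)$.
\EndFor
\State \textbf{Stage II: Listing the final candidates}
\State Let $D$ be the set returned by $\textsc{Select}(P_0)$.
\For{$d\in D$}
  \State $F\gets\textsc{Filter}\big(\{d\}\cup\{z\in P_0:d\text{ beats }z\}\big)$.
  \State $Z\gets\textsc{Collect}\big([N],\,M(F),\,4LW+1\big)$.
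  \State If $|Z|\le4LW$, output the element returned by $\textsc{Select}(Z\cup\{d\})$ and stop.
\EndFor
\State Give up.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accuracy of a trial]\label{lem:sound}
If no subroutine fails, any output of Algorithm~\ref{alg} is a $2$-approximation.
\end{lemma}

\begin{proof}
When an output is produced, \textsc{Collect} has returned fewer elements than its cap, so $Z=M(F)$. Let $y^*$ be the element of rank $1$. If $y^*\in Z$, apply Lemma~\ref{lem:select}. Otherwise some $z\in F$ does not mark $y^*$, and so $x_z\le x_{y^*}+1$. Every element of $Z$ is marked by $z$, and $d$ equals or beats $z$. Hence every element of $Z\cup\{d\}$ has value at most $x_{y^*}+2$.
\end{proof}

\begin{lemma}[Probability of giving up]\label{lem:complete}
On a list with profile $g$, and given any earlier history, the probability that no subroutine fails and Algorithm~\ref{alg} gives up is at most $1/4$.
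\end{lemma}

\begin{proof}
When $S_h$ is drawn, the set $M(F_{h+1})$ is already fixed. Each of the following events then fails with probability at most $1/L$:
\begin{enumerate}
\item[(i)] $S_h$ contains no element of rank at most $r_h/L$;
\item[(ii)] $S_h$ contains an element of rank at most $Lr_h$;
\item[(iii)] $|S_h|\le LN/r_h$;
\item[(iv)] $|S_h\cap M(F_{h+1})|\le L|M(F_{h+1})|/r_h$.
\end{enumerate}
For (ii), the failure probability is $(1-1/r_h)^{\lfloor Lr_h\rfloor}\le e^{1-L}\le1/L$, where we used $Lr_h<N$. The other three bounds follow from Markov's inequality. The probability that one of these events fails at some level is at most $4m/L\le1/4$. Suppose that none does, and that no subroutine fails. We show that there is an output.

We prove by downward induction on $h$ that
\begin{equation}\label{eq:inv}
\text{all elements of $F_h$ have rank above $r_h/L$, and }|M(F_h)|\le4g(Lr_h).
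\end{equation}
This holds for $h=m$, since $F_m=\emptyset$ and $g(Lr_m)=N$. Assume it for $h+1$. Let $v_h$ be the element of $S_h$ of least rank. By (ii), at most $g(Lr_h)$ elements have value at most $x_{v_h}+1$. Every $z\in F_{h+1}$ has rank above $r_{h+1}/L=g(Lr_h)$, so $x_z>x_{v_h}+1$ and $z$ must mark $v_h$. Thus $v_h\in S_h\cap M(F_{h+1})$.

By (iv) this set has at most $b_h$ elements, so it is collected in full and $v_h\in P_h$. Since $|M(v_h)|\le g(Lr_h)$, Lemma~\ref{lem:filter} gives the second half of \eqref{eq:inv}. The first half follows from (i) and $F_h\subseteq S_h$.

In Stage II, some $d\in D$ equals or beats $v_0$. For this $d$, the set passed to \textsc{Filter} contains $v_0$. Hence $|M(F)|\le4g(Lu)\le4LW$, and the trial produces an output no later than this iteration.
\end{proof}

\begin{lemma}[Cost of a trial]\label{lem:cost}
Algorithm~\ref{alg} makes $\tO(\sqrt{NW})$ queries.
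\end{lemma}

\begin{proof}
By Lemma~\ref{lem:profile}(a,d),
\[
g(Lr_{h+1})=g\big(L^2g(Lr_h)\big)\le L^3g(g(r_h))\le L^3r_h^2W .
\]
Whenever \textsc{Collect} is called in Stage I, we therefore have $|S_h|b_h\le4L^5NW$. The call costs $\tO(\sqrt{NW})$ queries, as $|F_{h+1}|\le\log N+1$. Also $|P_h|\le\min\{|S_h|,\lceil b_h\rceil\}\le\sqrt{2|S_h|b_h}$, so the call to \textsc{Filter} obeys the same bound. There are $O(\log N)$ levels.

Stage II has $O(\log(N/\beta))$ iterations. Each costs $\tO(|P_0|+\sqrt{NW}+W)$ queries, and $W\le N$.
\end{proof}

\begin{theorem}[Accuracy and query complexity of \textsc{ProfileQMF}]\label{thm:upper}
Given a profile $g$ and $0<\delta\le1/2$, there is an algorithm making $\sqrt{NW}\,\mathrm{polylog}(N/\delta)$ queries of width $1$ that outputs a $2$-approximation with probability at least $1-\delta$, on every list with profile $g$ and against every comparator.
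\end{theorem}

\begin{proof}
Run up to $\lceil\log(2/\delta)\rceil$ trials and return the first output. Each trial makes $O(\log(N/\beta))$ subroutine calls. Take $\beta=(\delta/N)^{c}$ for a sufficiently large constant $c$, so that the failure probabilities of all calls sum to at most $\delta/2\le1/4$. By Lemma~\ref{lem:complete}, each trial gives up with conditional probability at most $1/2$. All of them give up with probability at most $\delta/2$. Lemmas~\ref{lem:sound} and~\ref{lem:cost} complete the proof.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Apply Theorem~\ref{thm:lower} to $g_\Delta$, for which $u\le\sqrt2$ and $W=\Theta(1+\Delta)$. This gives the first claim, and the lower bound $\Omega(\min\{\sqrt{N(1+\Delta)},N/w\})$ for width $w$. The instance behind \eqref{eq:plain} gives $\Omega(\sqrt N)$ for every width.

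Theorem~\ref{thm:upper} applied to $g_{2\Delta}$ gives the upper bound $\tO(\sqrt{N(1+\Delta)})$. Alternatively, spend $\lceil N/w\rceil$ queries naming every element. This fixes a tournament, and we proceed as in \cite{MPS}. Run the rounds of \textsc{Select}$([N])$ without listing $R$. By consistency $R=M(D)$, so \textsc{Collect} draws each new pivot with $\tO(\sqrt N)$ queries. The total is $\lceil N/w\rceil+\tO(\sqrt N)$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
\hline
Comparator&List&Queries&Source\\\hline\hline
static and consistent&arbitrary&$\tT(\sqrt N)$&\cite{MPS}\\\hline
consistent, or static&Assumption~\ref{assm}&$\tT(\sqrt{N(1+\Delta)})$&\cite{QCR}, Thms.~\ref{thm:lower}, \ref{thm:upper}\\\hline
consistent, or static&rank ratio $\Gamma\le N^{2/5}$&$\tT(N^{1/2}\Gamma^{3/4})$&Thms.~\ref{thm:lower}, \ref{thm:upper}\\\hline
consistent, or static&rank ratio $\Gamma\ge N^{2/5}$&$\tT(N^{2/3}\Gamma^{1/3})$&Thms.~\ref{thm:lower}, \ref{thm:upper}\\\hline
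consistent, or static&profile $g$&$\tT(\sqrt{NW})$&Thms.~\ref{thm:lower}, \ref{thm:upper}\\\hline
\end{tabular}
\caption{Complexity of finding a $2$-approximation with classical pivots. In the last four lines, the comparator is promised to have only one of the two properties.}
\end{table}

\section{Application: A lower bound for hypothesis selection}\label{sec:hs}

Once its samples are drawn, the Scheff\'e test is a static comparator. It need not be consistent, because $\mathcal S_{ij}$ and $\mathcal S_{ji}$ are not complementary when $p_i$ and $p_j$ agree somewhere. This is enough to hide the best hypothesis in a crowd.

We allow a query that, for a classical $i$ and a superposition over $j$, XORs into an answer register the whole triple
\[
\big(\mathcal S_{ij},\ p_i(\mathcal S_{ij}),\ p_j(\mathcal S_{ij})\big).
\]
Two such queries simulate any query of \cite[Assumption 3]{QCR}, or one call to the Scheff\'e oracle built from those queries.

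\begin{proof}[Proof of Theorem~\ref{thm:hs}]
The domain is $\{0,1,\dots,N\}$, and $q$ is the point mass at $0$. Samples therefore carry no information. Hypothesis $p_j$ has mass $\theta_j$ at $j$ and mass $1-\theta_j$ at $0$, so $\|p_j-q\|_1=2\theta_j$.

Fix $\Delta$ disjoint blocks of length $\ell=\lfloor N/\Delta\rfloor\ge N/(2\Delta)$. Let $H$ contain one uniformly random position from each block, and choose $s\in H$ uniformly. With $\theta=4^{-\lceil N/\Delta\rceil}$, set
\[
\theta_s=0,\qquad
\theta_j=\theta\quad(j\in H\setminus\{s\}),\qquad
\theta_j=4^{\lceil j/\Delta\rceil}\theta\quad(j\notin H).
\]
All these numbers are at most $1$. Each occurs at most $\Delta$ times, and distinct nonzero ones differ by a factor of at least $4$. The density condition thus holds. Since $p_s=q$ and all other hypotheses are at distance at least $2\theta>\varepsilon$, the only valid output is $s$.

For $j=i$ the triple is $(\emptyset,0,0)$. For $i\ne s$ and $j\ne i$, it is
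\[
\big(\{i\},\,\theta_i,\,0\big)\quad\text{if }\theta_j\le\theta_i,
\qquad
\big(\{0,i\},\,1,\,1-\theta_j\big)\quad\text{if }\theta_j>\theta_i .
\]
As $\theta_i\ge\theta$, none of these answers changes if $\theta_s$ is raised from $0$ to $\theta$. Call the result of this change the blind experiment. It depends on $H$ but not on $s$, and it agrees with the real experiment until $s$ is first used as the classical index.

Let $I$ consist of the classical indices of the $T$ queries and the output. Four membership queries to $H$ simulate one blind query. As in \eqref{eq:blind}, Lemma~\ref{lem:search} yields
\[
\Pr[\text{success}]\le\frac{\E|I\cap H|}{\Delta}
\le\frac1\Delta\Big(\frac{16T}{\sqrt\ell}+\frac{2(T+1)}\ell\Big)
\le\frac{26(T+1)}{\sqrt{N\Delta}} .
\]
The last statement of the theorem is the case $\Delta=N$.
\end{proof}

The small value of $\varepsilon$ for $\Delta\ll N$ comes from the density assumption itself. Suppose that at least half of the hypotheses are at distance at least $\varepsilon$ from $q$. Their distances lie in $\lceil\log_3(2/\varepsilon)\rceil$ intervals of the form $[a,3a]$. One interval then contains $\Omega(N/\log(1/\varepsilon))$ of them, which forces $\Delta=\Omega(N/\log(1/\varepsilon))$.

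Theorem~\ref{thm:hs} depends on the one-sided form of the access. If $\mathcal S_{ji}$ and its masses were also available with $j$ in superposition, each test could be run with the smaller index first. The comparator would then be both static and consistent, and the algorithm of \cite{MPS} would apply.

\section{Discussion and conclusion}

With classical pivots and an adaptive comparator, the $\sqrt{N(1+\Delta)}$ bound of \cite{QCR} is optimal under its density assumption. It can be improved by assuming more about the list, and Theorem~\ref{thm:main} determines the improvement for every profile. It can also be improved by placing the pivot in superposition, and Theorem~\ref{thm:delta} determines how wide that superposition must be. For hypothesis selection, an implementation should provide the Scheff\'e sets in both orders.

We have not tried to optimize the logarithmic factors in Theorem~\ref{thm:upper}, and we do not know whether $O(\sqrt{NW})$ queries always suffice. Our bounds are also worst-case over all lists with a given profile. It would be interesting to characterize the complexity of each individual list of values, up to a permutation of its entries.

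\end{document}
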